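# Which Budgets Can One Ranking of Pre-Training Data Serve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training classes are often selected for fine-tuning by ranking them once and keeping the top $K$. We compare such a ranking with the best subset chosen separately for each budget $K$. Selected classes have equal weights and are judged by their transport cost to the target.

For squared Euclidean cost, which includes cosine cost, we determine up to absolute constants all guarantees that a randomized ranking can offer in expectation. A ratio $O(r(K))$ at each budget is attainable on all data sets if and only if the Cantor-like subsets of $\{K:r(K)\le t\}$ have $O(t)$ levels. Here $r\ge1$ is arbitrary. For instance, the number of ones in the binary expansion of $K$ is attainable. Yet on some data, every ranking is within a constant factor at only polylogarithmically many of the budgets $1,\dots,M$. For deterministic rankings, including under earth mover's distance in any metric, the same parameter decides whether the ratio is bounded, although our bounds there are quadratically apart.

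## 1 Introduction

Liu et al. [1] show that reusing pre-training data can improve fine-tuning. Their excess risk bound has a bias term $(1-\alpha)\delta^2$, where $\delta$ measures the gradient gap between the selected data and the target. To reduce it, they score the pre-training classes by unbalanced optimal transport (UOT) with cosine cost and keep the top $K$. Their experiments vary $K$ from 50 to 300. The score does not depend on $K$, so the selected sets are nested.

Their particular score can be improved, as a five-class example in Section 3.2 shows. This raises a more basic question: how well can any ranking do? A user may care about some budgets much more than others, so we ask which guarantees can hold simultaneously at different budgets.

The answer depends on one combinatorial parameter of a set of integers, which we call its depth. The contributions are as follows.

- We construct data on a circle on which every ranking, for every set of budgets, loses a factor proportional to the depth of that set in cosine cost.
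- We match this bound with a randomized ranking for every Euclidean data set and every assignment of priorities to budgets. This characterizes the attainable guarantees up to absolute constants.
- We show that a deterministic ranking has a bounded ratio on all data, in all metric spaces, exactly when the set of budgets has bounded depth.
- We deduce a characterization of the bounds on $L^2$ discrepancy that one sequence in $[0,1]$ can satisfy.

## 2 Related Work

Cui et al. [2] select source classes using earth mover's distance, and Liu et al. [1] rank them by a UOT marginal. Recent work gives additive bounds for truncating a semi-relaxed transport solution [3]. Akhmouch and Jauer [4] ask whether their greedy equal-weight selection has guarantees like those of greedy quantization. Our results concern all rankings, and do not settle the performance of that algorithm.

When the selected points may be reweighted freely, constant-competitive rankings exist for the median objective [5, 6]. We borrow from this literature the grouping of budgets by optimal cost.

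With equal weights, the closest work is in discrepancy theory. Building on Roth [7] and Halász [8], Graham [9] shows that every sequence in $[0,1]$ loses a factor of order $\sqrt{\log K}$ in $W_1$ and $W_2$ for infinitely many $K$. There is no such loss for the uniform measure on higher-dimensional cubes [10]. Halász [8] and Tijdeman and Wagner [11] show that small discrepancy is rare. Tijdeman and Voorhoeve [12] answer a transposed question: they characterize the sets of interval endpoints, rather than sample sizes, at which discrepancy can stay bounded. Owen [13] constrains the sample sizes of extensible quadrature rules with error $O(K^{-a})$, $a>1$.

We know of no earlier characterization of the attainable bounds as functions of the sample size, even for $L^2$ discrepancy on the interval. Our depth is a relative of lacunary order and of Bateman's splitting number [14].

## 3 Main Results

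### 3.1 Theoretical Understanding

**Preliminary.** An instance consists of class features $b_1,\dots,b_N$ and a finitely supported target distribution $\mu$. They lie in a Euclidean space of any dimension unless stated otherwise. For $p\in\{1,2\}$, let $W_p$ be the Wasserstein distance and put
$$w_p(S)=W_p\Big(\frac1{|S|}\sum_{j\in S}\delta_{b_j},\ \mu\Big),\qquad e_p(K)=\min_{|S|=K}w_p(S).$$
Thus $w_1$ is earth mover's distance. For unit vectors, $w_2^2$ is a constant multiple of the balanced transport cost with the cosine cost of [1]. A ranking is a chain $R_1\subset\dots\subset R_N$ with $|R_K|=K$.

These quantities control the systematic part of $\delta$. Suppose that the loss of a class is $h(\theta;x)$, with $\nabla_\theta h$ being 1-Lipschitz in the class feature $x$. Then the gradient gap between $S$ and the target is at most $w_1(S)\le w_2(S)$. By Kantorovich duality, it equals $w_1(S)$ for some loss $\frac12(\theta-\varphi(x))^2$ with $\varphi$ 1-Lipschitz.

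Let $\mathcal K$ be a finite set of budgets. A *profile* is a function $r:\mathcal K\to(0,\infty)$. Its *price* $\Lambda(r)$ is the infimum of all $\Lambda$ such that every instance with $N\ge\max\mathcal K$ has a random ranking satisfying
$$\mathbb E\,w_2(R_K)^2\le\Lambda\,r(K)\,e_2(K)^2\qquad\text{for all }K\in\mathcal K.$$

A *Cantor set of order 0* is a single integer. A *Cantor set of order $k+1$* is a union $C_0\cup C_1$ of two Cantor sets of order $k$ with
$$\min C_1-\max C_0\ge\max\{\operatorname{diam}C_0,\operatorname{diam}C_1,1\}.$$
The *depth* $\operatorname{dep}(A)$ is the largest order of a Cantor subset of $A$. In particular, $\operatorname{dep}(A)\le\log_2|A|$. Define
$$B(r)=\max_{K\in\mathcal K}\frac{1+\operatorname{dep}\{K'\in\mathcal K:r(K')\le r(K)\}}{r(K)}.$$

**Limit of Ranking.** One instance is hard for all sets of budgets.

**Theorem 1 (Informal).** *For each $M$ there is an instance on the unit circle with the following property. For every random ranking and every nonempty $A\subseteq\{1,\dots,M\}$, some $K\in A$ has*
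$$\mathbb E\,w_1(R_K)\ge\Omega\big(\sqrt{\operatorname{dep}(A)}\big)\,e_2(K).$$

Since $w_1\le w_2$, this bounds the ratio for both distances. It also applies to the gradient gap. For each fixed ranking, there are a budget in $A$ and a quadratic loss as above whose squared gap is $\Omega(\operatorname{dep}(A))$ times that of the best subset.

**Value of Ranking.** Depth is the only obstruction.

**Theorem 2 (Informal).** *For every profile, $\Lambda(r)=\Theta(B(r))$, with absolute constants.*

The table lists some consequences, verified in Appendix A.1.4. They are independent of the dimension and of the number of classes.

| Budgets | Expected ratio in $w_2^2$ |
|---|---|
| Any finite set $\mathcal K$, treated equally | $\Theta(1+\operatorname{dep}\mathcal K)$ |
| All of $1,\dots,M$, treated equally | $\Theta(\log M)$ |
| Successive ratios at least $1+\eta$, with $0<\eta\le1$ | $O(\log(2/\eta))$ |
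| All budgets, favoring round numbers | $O(\text{number of binary ones of }K)$ |
| Budgets with a prior $q$ | $O(1+\log(1/q(K)))$ |

**Corollary 1.** *Fix $t\ge1$ and let $M\to\infty$. On the instance of Theorem 1, every random ranking has expected ratio at most $t$ in $w_2^2$ for at most $(\log M)^{O(t)}$ of the budgets $K\le M$. If $t$ exceeds an absolute constant, then on every instance with $N\ge M$ some random ranking achieves this ratio for $(\log M)^{\Omega(t)}$ of them.*

**Deterministic Rankings.** We can remove both the randomness and the Euclidean assumption, at the cost of squaring the guarantee.

**Theorem 3 (Informal).** *In any metric space, for each $p\in\{1,2\}$, some deterministic ranking has $w_p(R_K)\le O(B(r)\,r(K))\,e_p(K)$ for all $K\in\mathcal K$.*

Taking $r\equiv1$, the best worst-case ratio in $w_p$ lies between $\Omega(\sqrt{\operatorname{dep}\mathcal K})$ and $O(1+\operatorname{dep}\mathcal K)$. It is therefore bounded exactly when the depth is bounded.

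On the interval, the deterministic result is sharp. For a sequence $x_1,x_2,\dots$ in $[0,1]$, write $D_K(x)=\#\{i\le K:x_i\le x\}-Kx$.

**Corollary 2.** *Let $r:\mathbb N\to[1,\infty]$. A sequence with $\int_0^1D_K^2=O(r(K))$ for all $K$ exists if and only if the nonempty sets $\{K:r(K)\le t\}$ have depth $O(t)$.*

### 3.2 The Proposed Ranking Strategy

**UOT-based Ranking.** The rule of [1] can fail at a single budget.

**Proposition 1.** *For any positive entropic parameter $\epsilon$ and marginal penalties $\tau_1,\tau_2$, there are two target classes and five pre-training classes for which $e_2(2)=0$ but the top two UOT classes have positive cost.*

**Insertion-based Ranking.** Our construction fixes the sets $R_K$ one budget at a time.

1. Group the budgets by optimal cost. Within each octave $[2^i,2^{i+1})$, first fix the extreme budgets at each cost level. These *anchors* lose only a constant factor.
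2. Insert the other budgets by increasing cost and then by priority. A budget inherits the priority of the budgets that will rely on it.
3. To insert a budget, interpolate the transport plans of its two fixed neighbors and round the result through a random matching.

The error at a budget accumulates along a random walk through earlier budgets. Depth controls the length of this walk, and in Euclidean space the squared errors add up to a constant factor. The construction takes one reference subset per budget as input. If these are not optimal, the guarantees hold with their costs in place of $e_p(K)$.

## 4 Conclusion

For equal class weights and squared Euclidean cost, depth determines how far randomized rank-and-truncate selection can be improved in the worst case. The constants are large and have not been optimized. We have not closed the quadratic gap for earth mover's distance, or for deterministic rankings on general data.

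## A Detailed Analysis

**Theorem 4 (Formal Version of Theorem 1).** *For every $M$ there is an instance on the unit circle, with $N=M(M+1)/2$ and $e_2(K)>0$ for $K\le M$, such that every ranking and every Cantor set $C\subseteq\{1,\dots,M\}$ of order $k$ satisfy*
$$\frac1{|C|}\sum_{K\in C}\frac{w_1(R_K)}{e_2(K)}\ge\frac{\sqrt k}{200}.$$

**Theorem 5 (Formal Version of Theorems 2 and 3).** *Let $r$ be a profile.*

*(1) $10^{-5}B(r)\le\Lambda(r)\le10^7B(r)$.*

*(2) For each $p\in\{1,2\}$ and each instance with $N\ge\max\mathcal K$ in any metric space, some deterministic ranking has $w_p(R_K)\le10^5B(r)\,r(K)\,e_p(K)$ for all $K\in\mathcal K$.*

### A.1 Proofs

#### A.1.1 Proof of Theorem 4

We use Burkholder's weak-type inequality [15]. A real martingale $Y_0,\dots,Y_k$ with $V^2=\sum_j(Y_j-Y_{j-1})^2$ satisfies $u\Pr(V>u)\le3\,\mathbb E|Y_k|$ for all $u>0$.

Take any sequence in $[0,1]$ and assume $k\ge1$. Draw $x$ uniformly from $[0,1]$. Draw $K$ uniformly from $C$ by $k$ fair choices between the two halves of the current Cantor set. Let $Y_j$ be the conditional mean of $D_K(x)$ given $x$ and the first $j$ choices.

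Suppose the current set is $C_0\cup C_1$, with gap $g$. The next increment is $\pm\Phi(x)/2$, where $\Phi$ is the mean of $D_K$ over $C_1$ minus its mean over $C_0$. Only points with ranks in $(\min C_0,\max C_1]$ cause jumps of $\Phi$, and there are at most $3g$ of these. So $\Phi$ has at most $4g$ linear pieces, each of slope at most $-g$. Hence $\{|\Phi|<1/16\}$ has measure at most $4g\cdot\frac1{8g}=\frac12$.

The number of increments of size at least $1/32$ thus has mean at least $k/2$. It is at most $k$, so it exceeds $k/4$ with probability at least $1/3$. On that event $V>\sqrt k/64$. Burkholder's inequality gives
$$\frac1{|C|}\sum_{K\in C}\int_0^1|D_K|\ge\frac{\sqrt k}{576}.\tag{1}$$

Let the pool consist of the points $(2i-1)/(2K)$ for $1\le i\le K\le M$. For the uniform target on $[0,1]$, we have $w_1(R_K)=K^{-1}\int|D_K|$ and $e_2(K)\le1/(\sqrt{12}K)$. The average ratio is therefore at least $\sqrt k/167$.

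The map $x\mapsto(\cos x,\sin x)$ multiplies distances by factors in $[0.95,1]$. Replacing the target by $n$ equally spaced midpoints changes each transport distance by at most $1/n$. Since $0.95/167>1/200$, a sufficiently large $n>M$ proves the theorem. ∎

#### A.1.2 Auxiliary Lemmas

**Lemma 1.** *A finite set $A$ of depth $k\ge1$ contains a point $P$ such that every nonempty shell*
$$\{x\in A:(3/2)^i\le\pm(x-P)<(3/2)^{i+1}\},\qquad i\ge0,$$
*has depth less than $k$. The two signs give separate shells.*

*Proof.* Choose a Cantor subset $C$ of order $k$ and least diameter, and take $P\in C$. Suppose a shell with index $i$ contains a Cantor set $C'$ of order $k$. Then $\operatorname{diam}C\le\operatorname{diam}C'<\frac12(3/2)^i$, so the gap between $C$ and $C'$ exceeds $\frac12(3/2)^i$. Their union has order $k+1$, a contradiction. ∎

Suppose budgets are inserted one at a time, after an initial set of anchors that surrounds them. The *parents* $K^-<K<K^+$ of $K$ are the nearest budgets inserted before it. Write $K=(1-\lambda)K^-+\lambda K^+$. The *walk* moves from $K$ to $K^+$ with probability $\lambda$, and otherwise to $K^-$. It stops at an anchor. It is a martingale and always moves to earlier budgets.

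**Lemma 2.** *A group $A$ of consecutively inserted budgets can be ordered so that the walk, from any start, visits at most $5(1+\operatorname{dep}A)$ points of $A$ in expectation.*

*Proof.* We use induction on the depth. Depth zero means a single point. Otherwise, insert the point $P$ of Lemma 1 first. On each side, next insert the outermost point of each nonempty shell, working inward. Call these points, together with $P$, the skeleton. Finally, order the remainder of each shell by induction.

Skeleton points separate the remainders, so the walk visits at most one remainder. This contributes at most $5\operatorname{dep}A$ visits.

Suppose the walk enters the skeleton at $x>P$; the other side is symmetric. Until it reaches $P$ or leaves $A$, it moves outward through the skeleton. Stopped at that time, its displacement from $P$ is a nonnegative martingale. It therefore visits $x'>x$ with probability at most $(x-P)/(x'-P)$. This is at most $(2/3)^{j-1}$ when $x'$ lies $j$ shells further out. Counting $x$ and $P$, the skeleton contributes at most $2+\sum_{j\ge1}(2/3)^{j-1}=5$. ∎

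The next two lemmas hold in any metric $d$. Fix $p\in\{1,2\}$ and omit it from $w_p$ and $e_p$.

A *$K$-plan* is a nonnegative matrix $\pi(y,a)$, indexed by pool indices and target atoms, with column sums $K\mu(a)$. It is a plan *of $S$* if its row sums are $\mathbf1_S$. Its cost is $\big(K^{-1}\sum\pi(y,a)\,d(b_y,a)^p\big)^{1/p}$.

Fix an optimal plan of an optimal $K$-subset. Its nonzero rows are probability measures $\mu_{K,1},\dots,\mu_{K,K}$, called *cells*. The kernel
$$P_K(a,a')=\sum_i\frac{\mu_{K,i}(a)\,\mu_{K,i}(a')}{K\mu(a)}$$
chooses a cell conditionally on $a$ and resamples within that cell. It preserves $\mu$.

**Lemma 3.** *Let $\pi$ be a $K$-plan with row sums between $\mathbf1_U$ and $\mathbf1_{U'}$. There are a random $K$-set $S$ with $U\subseteq S\subseteq U'$ and a plan $\hat\pi$ of $S$ such that $\mathbb E\hat\pi=\pi P_K$. Some outcome has $w(S)\le\operatorname{cost}(\pi)+2e(K)$.*

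*Proof.* The matrix $Z(y,i)=\sum_a\pi(y,a)\mu_{K,i}(a)/(K\mu(a))$ has unit column sums and the same row sums as $\pi$. By integrality of the bipartite matching polytope, it is the mean of a random matching. Almost surely, this matching covers every cell and all of $U$, and nothing outside $U'$.

Let $S$ be the set of matched indices, and give each the row $\mu_{K,i}$ of its cell. The mean of this plan is $\pi P_K$. Resampling within a cell moves mass by at most $2e(K)$ in $L^p$, by passing through the cell's pool point. The triangle inequality and averaging give the last claim. ∎

The following lemma is a fractional form of the Mendelsohn–Dulmage argument [16].

**Lemma 4.** *If $|U|=J<K$, some $K$-plan with row sums between $\mathbf1_U$ and $1$ has $\operatorname{cost}^p\le(J/K)\,w(U)^p+e(K)^p$.*

*Proof.* Let $S$ be an optimal $K$-subset, and let $\pi_U,\pi_S$ be optimal plans. View $\pi_S-\pi_U$ as a flow, with positive entries directed from atoms to the pool. Its sources are the atoms, with supplies $(K-J)\mu(a)$, and the indices in $U\setminus S$. Its sinks are the indices in $S\setminus U$, each with demand one.

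Decompose this flow into directed paths and cycles. Add to $\pi_U$ only the paths that start at atoms. The result has the required row and column sums. Each entry lies between the corresponding entries of $\pi_U$ and $\pi_S$, so it is nonnegative and at most their sum. ∎

#### A.1.3 Proof of Theorem 5

**Lower bound.** Fix $K$ and let $A=\{K':r(K')\le r(K)\}$. Use the instance of Theorem 4 with $M=\max\mathcal K$. By Jensen's inequality, every random ranking has expected squared ratio at least $\max\{1,\operatorname{dep}(A)/40000\}$ at some budget in $A$. Thus $\Lambda(r)\,r(K)\ge(1+\operatorname{dep}A)/40001$.

For the upper bounds, it suffices to construct nested sets $R_K$ for $K\in\mathcal K$. Write $B=B(r)$, and note that $B\,r(K)\ge1$.

**Anchors.** Let $\varepsilon_K$ be $e(K)$ rounded up to an integer power of 30, leaving zero unchanged. Put $\mathcal K_\varepsilon=\{K\in\mathcal K:\varepsilon_K\le\varepsilon\}$. Call $K$ an anchor if it is the least or greatest element of $\mathcal K_{\varepsilon_K}$ in its octave.

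Insert the anchors by increasing $\varepsilon_K$, breaking ties by increasing $K$. We show inductively that they have nested sets with
$$w(R_K)\le30\,\varepsilon_K.\tag{2}$$
Let $\varepsilon=\varepsilon_K$. By induction, anchors of lower cost level have $w\le\varepsilon$. Let $J$ be the nearest inserted budget below $K$. If there is none, take $J=0$, with the empty set and zero cost.

If some inserted budget lies above $K$, the nearest one has a lower cost level. In that case, interpolate its optimal plan with that of $R_J$ to obtain a $K$-plan. Otherwise use Lemma 4. In both cases $\operatorname{cost}^p\le(J/K)\,w(R_J)^p+\varepsilon^p$. Lemma 3 gives a set, nested with the earlier ones, such that
$$w(R_K)\le3\varepsilon+\sqrt{J/K}\;w(R_J).$$
Iterate until reaching zero or a lower cost level. Each octave has at most two anchors of level $\varepsilon$, so
$$w(R_K)\le\varepsilon+3\varepsilon\Big(2+2\sum_{i\ge0}2^{-i/2}\Big)\le30\varepsilon.$$

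**Priorities.** Say that $K$ *sees* $J\in\mathcal K$ if the closed interval between them contains no element of $\mathcal K_{\varepsilon_K}$ other than $K$. Let $t(K)$ be $\min\{r(J):K\text{ sees }J\}$, rounded up to an integer power of two. Since $K$ sees itself, $t(K)<2r(K)$.

Group the non-anchors by $(\varepsilon_K,t(K))$. Insert the groups in lexicographic order, ordering each by Lemma 2. We need three facts.

(a) *The parents of $K$ lie in its octave and in $\mathcal K_{\varepsilon_K}$.* The two extreme elements of $\mathcal K_{\varepsilon_K}$ in that octave are anchors and surround $K$. No anchor of a higher level lies between them.

(b) *A non-anchor parent $K'$ of $K$ has $t(K')\le t(K)$.* For equal cost levels, this follows from the insertion order. Suppose $\varepsilon_{K'}<\varepsilon_K$. All of $\mathcal K_{\varepsilon_{K'}}$ was inserted before $K$, so its only element between $K'$ and $K$ is $K'$. It has no element in the closed interval between $K$ and any $J$ that $K$ sees. Hence $K'$ also sees $J$.

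(c) *A group $G$ of priority $t$ has $1+\operatorname{dep}G\le3Bt$.* Let $A=\{J:r(J)\le t\}$, which is nonempty. Among any three points of $G$, the middle one sees a point of $A$, and that point lies between the outer two. Take a Cantor subset of $G$ of order $k\ge2$, and replace each of its order-two blocks by a point of $A$ in that block's convex hull. Gaps can only grow and diameters can only shrink, so the result has order $k-2$. Thus $1+\operatorname{dep}G\le3+\operatorname{dep}A\le3Bt$.

Let $K=K_0,K_1,\dots,K_L$ be the walk from a non-anchor $K$. By (a) and (b), it only meets groups with $\varepsilon\le\varepsilon_K$ and $t\le t(K)$. By (c) and Lemma 2, it visits each at most $15Bt$ times in expectation. Summing the two geometric series gives, for $s\in\{1,2\}$,
$$\mathbb E\sum_{j<L}\varepsilon_{K_j}^s\le32\,B\,t(K)\,\varepsilon_K^s.\tag{3}$$
Fact (a) also gives $K_j<2K$ throughout.

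**Randomized upper bound.** Take $p=2$ and give each anchor an optimal plan of its set. To insert $K$, apply Lemma 3 with fresh randomness to $(1-\lambda)\pi_{K^-}+\lambda\pi_{K^+}$. This yields a set with $R_{K^-}\subset R_K\subset R_{K^+}$ and a plan $\pi_K$ of it. Unrolling the identity for the mean gives
$$\mathbb E\,\pi_K=\mathbb E_{\rm walk}\big[\pi_{K_L}P_{K_{L-1}}\cdots P_{K_0}\big].\tag{4}$$

Fix a trajectory of the walk. Draw $(y,X_0)$ from $\pi_{K_L}/K_L$, and apply the kernels in (4) in order. This gives a Markov chain $X_0,I_1,X_1,\dots,I_L,X_L$, where $I_j$ is the cell chosen at step $j$. Every $X_j$ has law $\mu$.

Let $m_j$ be the mean of the cell $I_j$. We use the forward–backward martingale decomposition of Lyons and Zheng, as in [17]:
$$X_L-X_0=\sum_{j=1}^L(X_j-m_j)-\sum_{j=1}^L(X_{j-1}-m_j).$$
Given $I_j$, both $X_{j-1}$ and $X_j$ have the law of that cell. By the Markov property, $X_j-m_j$ has mean zero given $I_j$ and everything before it. Likewise, $X_{j-1}-m_j$ has mean zero given $I_j$ and everything after it. The terms within each sum are therefore orthogonal.

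A cell's mean minimizes its mean squared distance. So a term produced by $P_J$ has second moment at most $e(J)^2$, and
$$\mathbb E\|X_L-X_0\|^2\le4\sum_{j<L}\varepsilon_{K_j}^2.$$
Together with (2), this gives
$$\mathbb E\|b_y-X_L\|^2\le1800\,\varepsilon_K^2+8\sum_{j<L}\varepsilon_{K_j}^2.$$
Multiply by $K_L/K<2$ and average over the walk. By (3), (4) and $\varepsilon_K\le30\,e(K)$,
$$\mathbb E\,w(R_K)^2\le\big(3600+1024\,B\,r(K)\big)\varepsilon_K^2\le10^7B\,r(K)\,e(K)^2.$$
Anchors satisfy this bound by (2). This proves part (1).

**Deterministic upper bound.** At each insertion, interpolate optimal plans of the parents' sets and take the best outcome in Lemma 3. Write $w_J=w(R_J)$. For $p\in\{1,2\}$,
$$w_J\le2\varepsilon_J+\Big(\frac{(1-\lambda)J^-w_{J^-}^2+\lambda J^+w_{J^+}^2}{J}\Big)^{1/2}.$$
It follows that
$$Jw_J^2\le(1-\lambda)J^-w_{J^-}^2+\lambda J^+w_{J^+}^2+4J\varepsilon_Jw_J.$$

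Fix $K$, and let $m$ be the largest $w_J$ among the budgets reachable by its walk, including $K$. Unroll the last inequality from a maximizer. Facts (a) and (b), with (2) and (3), give
$$m^2\le1800\,\varepsilon_K^2+512\,B\,r(K)\,\varepsilon_K\,m.$$
Hence $w_K\le m\le(43+512\,B\,r(K))\,\varepsilon_K\le10^5B\,r(K)\,e(K)$. ∎

#### A.1.4 Proofs of the Consequences

**The table.** The first row is the case $r\equiv1$. For the second, the integers with $k$ ternary digits, each 0 or 2, form a Cantor set of order $k$. Hence $\lfloor\log_3M\rfloor\le\operatorname{dep}\{1,\dots,M\}\le\log_2M$.

For the third row, the upper half of a Cantor set of positive integers lies in some interval $[x,2x]$. Such an interval contains at most $1+1/\eta$ budgets. For the last row, at most $2^{t-1}$ budgets have $1+\log_2(1/q(K))\le t$, so $B\le1$.

For the fourth row, consider a Cantor set $C=C_0\cup C_{10}\cup C_{11}$ of order $k+2$, where $C_{10}$ and $C_{11}$ are the halves of $C_1$. Let $[z-2^j,z+2^j)$ be the smallest dyadic interval containing $C_0\cup C_{10}$. If $z\le\min C_{10}$, then $C_{10}$ lies in its upper half. Otherwise $2^j$ exceeds the gap between $C_0$ and $C_1$, and hence exceeds $\operatorname{diam}C_1$. In that case $C_{11}$ lies in the upper half.

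Either way, some Cantor subset of order $k$ has more ones in its common binary prefix than $C$ does. By induction, the integers with at most $t$ ones have depth at most $2t+1$. So $B\le4$. ∎

**Corollary 1.** By Theorem 4, the budgets with expected squared ratio at most $t$ have depth $O(t)$. Lemma 1 and induction give $|A|\le(3+2\log_{3/2}M)^{\operatorname{dep}A}$ for nonempty $A\subseteq\{1,\dots,M\}$. This proves the first claim. For the second, apply the fourth row of the table and count the integers with at most $t/(4\cdot10^7)$ binary ones. ∎

**Corollary 2.** Necessity follows from (1) and Jensen's inequality.

For sufficiency, fix $M$ and use $0$ and $M$ as anchors, with $R_0$ empty and $R_M$ the $M$ equally spaced midpoints. Group the budgets $K<M$ with finite $r(K)$ by rounding $r(K)$ up to a power of two. Insert the groups in increasing order using Lemma 2. The walk from $K$ then has expected length $O(r(K))$.

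To insert $K$, list the points of $R_{K^+}\setminus R_{K^-}$ from left to right. Draw $u$ uniformly from $[0,1)$, and add the $i$th point to $R_{K^-}$ when $\lfloor\lambda i+u\rfloor>\lfloor\lambda(i-1)+u\rfloor$. This adds exactly $K-K^-$ points. At each $x$, the value $D_K(x)$ has mean $(1-\lambda)D_{K^-}(x)+\lambda D_{K^+}(x)$ and variance at most $1/4$. So some $u$ gives
$$\|D_K\|_2^2\le(1-\lambda)\|D_{K^-}\|_2^2+\lambda\|D_{K^+}\|_2^2+\tfrac14.$$
Unrolling yields $\|D_K\|_2^2=O(r(K))$, uniformly in $M$. The left side is continuous in $x_1,\dots,x_K$, so a diagonal subsequence as $M\to\infty$ gives the required sequence. ∎

#### A.1.5 Proof of Proposition 1

The rule of [1] ranks classes by the row sums $s_i$ of the minimizer of
$$\langle P,C\rangle-\epsilon H(P)+\tau_1\mathrm{KL}(P\mathbf1,\mathbf1)+\tau_2\mathrm{KL}(P^\top\mathbf1,\mathbf1),$$
where $C$ is the cosine cost and $H$ is entropy. Take distinct unit vectors $a,a'$ as the target classes. Let the pool contain three copies of $a$ and two of $a'$. By strict convexity, copies of the same vector receive the same score.

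Let $c_j$ be the column sums. The first-order conditions give
$$P_{ij}\propto e^{-C_{ij}/\epsilon}\,s_i^{-\tau_1/\epsilon}\,c_j^{-\tau_2/\epsilon}.$$
Suppose all five scores were equal. Then $P_{ij}=v_j$ for matching vectors and $P_{ij}=\kappa v_j$ otherwise, where $\kappa<1$ and $v_j\propto c_j^{-\tau_2/\epsilon}$. Equal row sums force $v_1=v_2$, and hence $c_1=c_2$. But $c_1=(3+2\kappa)v_1$ and $c_2=(2+3\kappa)v_1$, a contradiction.

The top two classes are therefore copies of one vector and have positive cost. Selecting one copy of each vector has cost zero. ∎
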